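# Limits of infinite-dimensional inner product models for graphs with hubs and triangles

Claude

*Autonomous unpublished manuscript*

## Abstract

Inner product models can generate sparse graphs with many triangles if their dimension is allowed to be infinite. We show that no dimension lets them place a hub in many triangles with low-degree nodes. Such triangles require *negative* dimensions, and matching the local structure of a hyperbolic random graph on $n$ nodes takes $\Omega(n)$ of them. For scale-free graphs with neutral degree mixing, we determine how large the clustering coefficient at degree $k$ can be, up to constants. If mixing is neutral at every latent position, the familiar $1/k$ law is out of reach once the degree exponent $\tau$ exceeds $5/2$, and a Gaussian kernel with variable bandwidth is optimal. If mixing is neutral only on average and $\tau>3$, the optimum is $k^{-2(\tau-2)/(\tau-1)}$, and we find exactly how its order improves as negative dimensions are added.

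## 1 INTRODUCTION

Many graph embedding methods assign a vector to each node and read inner products as connection probabilities. Seshadhri et al. (2020) showed that, unless its dimension is nearly linear in the number of nodes, such a model produces few triangles among low-degree nodes. Sansford et al. (2023) responded with an infinite-dimensional model, supported on a curve, which has bounded expected degree and linearly many triangles. They also observed that negative eigenvalues of the kernel contribute negatively to the total triangle count. This suggested that the difficulty lies in finite dimension, and that positive definiteness is harmless.

The graphs in their examples have no hubs. In many networks, degrees are heavy-tailed and a node of degree $k$ lies in roughly $k$ triangles, so that its clustering coefficient is of order $1/k$ (Ravasz and Barabási, 2003). Triangles whose corners have very unequal degrees are also common (Durak et al., 2012). We ask how much of this an infinite-dimensional model can reproduce.

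We find that positive definiteness is itself an obstruction. Weight each triangle at a node by the reciprocal degrees of its two other corners. In every inner product model, *the total weight at a node has a Poisson-type tail, whatever the degree of that node*. In a hyperbolic random graph, the tail of the same quantity is at least a power law. We quantify how many negative eigenvalues it takes to close this gap, and derive the largest possible clustering of scale-free graphs. Each bound comes with an example attaining it.

**Related work.** The impossibility result of Seshadhri et al. (2020) is a lower bound on rank, and can be avoided by infinite dimension or by an asymmetric, nonlinear link (Chanpuriya et al., 2020). The closest later result we know is due to Papamichalis and Ruane (2026, Theorem 2), who relate clustering, hub size, rank and the top eigenvalue of a positive semidefinite matrix. Their constraints can always be met by a large top eigenvalue. Ours hold at every rank and for every positive spectrum.

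Degree correlations limit clustering in any graph (Serrano and Boguñá, 2005). We use that counting argument, which alone cannot exclude a $1/k$ law. Clustering has been computed in several particular latent variable models (Stegehuis et al., 2017; Fountoulakis et al., 2021; Catanzaro et al., 2026), whereas we optimise over all kernels with a given number of negative eigenvalues. Indefinite inner product models were developed by Rubin-Delanchy et al. (2022) and Lei (2021).

## 2 TRIANGLES AT HUBS IN INNER PRODUCT MODELS

**Setup.** For an integer $q\ge0$ and points $x=(x^+,x^-)$, $y=(y^+,y^-)$ of $\ell^2\times\mathbb R^q$, write
$$[x,y]=\langle x^+,y^+\rangle-\langle x^-,y^-\rangle .$$

**Definition 1.** Let $F$ be a probability distribution on $\ell^2\times\mathbb R^q$ with $[x,y]\in[0,1]$ for all $x,y$ in its support. Draw $X_1,\dots,X_n$ independently from $F$. Given these, join each pair $i<j$ independently with probability $P_{ij}=[X_i,X_j]$. We call the resulting graph an IRDPG$(q)$.

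Both $F$ and $q$ may depend on $n$. The case $q=0$ is the infinite-dimensional random dot product graph (IRDPG) of Sansford et al. (2023), with self-loops discarded.

We write $i\sim j$ for adjacency, $D_v$ for the observed degree of $v$, $\bar D=\mathbb E D_1$, and $T_v$ for the number of triangles containing $v$. The *weighted triangle count* of $v$ is
$$W_v=\sum_{\{i,j\}:\ v\sim i,\ i\sim j,\ j\sim v}\frac1{D_iD_j}.$$
Thus $v$ lies in at most $a^2W_v$ triangles whose other corners have degree at most $a$. A *windmill*, made of $b$ triangles that share only the node $v$, has $W_v=b/4$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on the parameters $\tau$ and $M$ introduced below.

**Question.** How many triangles can a hub have in an IRDPG, and how much do negative dimensions help?

**Main result.** Our first bound makes no assumption on $F$.

**Theorem 2.** *In every IRDPG$(q)$, for every integer $t\ge1$,*
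$$\mathbb P(W_1\ge t)\le\frac{8^t}{t!}+5\sqrt{\frac{(1+\bar D)\,q}{nt}}.$$
*Conversely, there is an absolute constant $c>0$ such that:*

1. *if $t\le cn$, some IRDPG$(0)$ with $\bar D\le1$ has $\mathbb P(W_1\ge t)\ge(c/t)^{4t}$;*
2. *if $1\le q\le cn/t$, some IRDPG$(q)$ with $\bar D\le3$ has $\mathbb P(W_1\ge t)\ge c\sqrt{q/(nt)}$.*

The first term is therefore optimal up to a constant in the exponent, and the second up to a constant factor. For $q=0$, a union bound gives $\max_vW_v\le(1+o(1))\log n/\log\log n$ with high probability, even when some degrees are polynomial in $n$.

**Approach.** Suppose the blades of a windmill are represented by orthonormal vectors, and the hub connects to blade $j$ with probability $p_j$. Bessel's inequality gives $\sum_jp_j^2\le1$. The degree of the hub is governed by $\sum_jp_j$ and can be large, but its triangle count is governed by $\sum_jp_j^2$ and cannot.

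In general, $2W_v/D_v$ is the probability that a random walk from $v$ is back at $v$ after three steps. For a reversible chain with nonnegative spectrum, return probabilities decrease with time (see Levin and Peres, 2017). We apply this to the latent matrix $P$, where the one-step return probability is at most about the reciprocal of the expected degree. Each negative eigenvalue can spoil the comparison by a total of at most one over all nodes. A moment argument then transfers the bound to the observed graph. All proofs are in the appendix.

**Neutral mixing at every position.** Theorem 2 does not stop hubs from forming triangles with each other, as in a union of large cliques. To bound the ordinary clustering coefficient, we must also say how degrees mix. If degrees have tail $k^{1-\tau}$ and are uncorrelated across edges, the degree of a neighbour has tail $a^{2-\tau}$. We consider two ways of imposing this up to a constant $M\ge1$.

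First let $q=0$. The expected degree (up to a factor $1-1/n$) and the clustering coefficient at a position $x$ are
$$\delta(x)=n\int\langle x,y\rangle\,\mathrm dF(y),\qquad \kappa(x)=\mathbb P(2\sim3\mid1\sim2,\ 1\sim3,\ X_1=x).$$
Our first condition is that, for all $x$ in the support and all $a\ge1$,
$$n\int_{\delta(y)\ge a}\langle x,y\rangle\,\mathrm dF(y)\le M\,\delta(x)\,a^{2-\tau}.\tag{N}$$
Put $L(k)=\int_0^k\min(1,a^{2-\tau})\,\mathrm da$.

**Theorem 3.** *Let $\tau>2$. In an IRDPG$(0)$ satisfying (N), every position with $\delta(x)=k>0$ has $\kappa(x)\le4M^2L(k)^2/k^2$. For $k\ge2$, this bound is of order*
$$k^{4-2\tau}\ \ (\tau<3),\qquad k^{-2}\log^2k\ \ (\tau=3),\qquad k^{-2}\ \ (\tau>3).$$

In particular, $\kappa(x)=o(1/k)$ whenever $\tau>5/2$. The next example attains the bound at all positions at once.

**Example 1.** For $(s,w)\in[0,n]\times[1,\sqrt n]$, let $\phi(s,w)\in L^2(\mathbb R)\cong\ell^2$ be the square root of the normal density with mean $s$ and standard deviation $w^2/2$. This gives the Bhattacharyya kernel (see Jebara et al., 2004),
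$$\langle\phi(s,w),\phi(s',w')\rangle=\frac{\sqrt2\,ww'}{\sqrt{w^4+w'^4}}\exp\left\{-\frac{(s-s')^2}{w^4+w'^4}\right\}.\tag{1}$$
At $w=w'=1$ it is the Gaussian kernel used by Sansford et al. (2023). Let $F$ be the law of $\phi(s,w)$, where $s$ is uniform and $w$ is independent with density proportional to $w^{-\tau}$.

**Lemma 4.** *For $\tau>2$ and $n\ge4$, this model has bounded mean degree and $\Omega(n)$ triangles in expectation, and satisfies (N) with $M=M(\tau)$. At every position $x=\phi(s,w)$,*
$$\delta(x)\asymp w,\qquad\kappa(x)\asymp L(\delta(x))^2/\delta(x)^2 .$$
*The support of $F$ is a surface of constant negative curvature, on which $F$ is uniform when $\tau=3$.*

**Neutral mixing on average.** Our second set of conditions concerns only observed degrees, and allows any $q$. Let $\tau>3$, $K=n^{1/(\tau-1)}$ and $n_k=nk^{1-\tau}$. We require
$$\mathbb P(D_1\ge k)\ge k^{1-\tau}/M\quad\text{for integers }1\le k\le K,\tag{A1}$$
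$$\mathbb E\,\#\{j\sim1:\ D_1\ge k,\ D_j\ge a\}\le M(ka)^{2-\tau}\quad\text{for real }k,a\ge1.\tag{A2}$$
Taking $a=1$ in (A2) gives $\bar D\le M$ and $\mathbb P(D_1\ge k)\le Mk^{1-\tau}$. So the graph is sparse, about $n_k$ nodes have degree at least $k$, and $K$ is the natural scale of the largest degree. The mean clustering coefficient of these nodes is
$$\bar c(k)=\mathbb E\left[T_1\Big/\binom{D_1}2\ \Big|\ D_1\ge k\right].$$

**Theorem 5.** *Let $\tau>3$, and let $M$ and $n$ exceed constants depending only on $\tau$. For all integers $q\ge0$ and $3\le k\le K$,*
$$\sup\ \bar c(k)\ \asymp\ \frac1k\,\min\left\{1,\ \frac1k+\frac q{n_k}\right\}^{\frac{\tau-3}{\tau-1}},$$
*where the supremum is over all IRDPG$(q)$ satisfying (A1) and (A2). For $q=0$, a single model attains this order for all $k$.*

With no negative dimensions, the optimum is $k^{-2(\tau-2)/(\tau-1)}$, which is $k^{-4/3}$ at $\tau=4$. The first $n_k/k$ negative dimensions change only the constant. For large $k$, reaching order $1/k$ takes a number of negative dimensions proportional to the number of nodes of degree at least $k$.

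**Example 2.** The models attaining Theorem 5 add small dense groups to a rank-one scale-free graph (Chung and Lu, 2002). When $q=0$, a hub of degree $k$ joins one group of about $k^{1/(\tau-1)}$ nodes. Each negative dimension instead lets about $a$ hubs share $k/a$ groups of size $a$, where $a$ is as large as (A2) permits. Appendix A.6 gives the construction.

**Model assumptions.** Our proofs use $[x,x]\le1$. This is automatic for independently sampled positions: if $[X_1,X_2]\le1$ almost surely, continuity extends the inequality to all pairs in the support, including equal ones. No feature map is needed either. The upper bounds in Theorems 2 and 5 hold for every measurable symmetric kernel $f:[0,1]^2\to[0,1]$ whose integral operator has at most $q$ negative eigenvalues (Appendix A.1).

Seshadhri et al. (2020) allow longer vectors by truncating the inner product. Our bound then becomes a lower bound on their length.

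**Lemma 6.** *Let $X_1,\dots,X_n$ be fixed vectors of norm at most $R$, where $R\ge1$. Join pairs independently with probability $P_{ij}=\max\{0,\min(\langle X_i,X_j\rangle,1)\}$. Then $\mathbb P(W_v\ge t)\le(4R^4)^t/t!$ for every node $v$ and integer $t\ge1$. If $R^4$ is an integer, such vectors can produce $W_v=R^4/4$ with probability one.*

## 3 IMPLICATIONS

**Hyperbolic random graphs.** The threshold hyperbolic random graph (Krioukov et al., 2010) is a standard model combining sparsity, hubs and triangles. Its clustering at degree $k$ is of order $k^{4-2\tau}$ for $\tau<5/2$, and $1/k$ for $\tau>5/2$ (Fountoulakis et al., 2021, Proposition 1.4). Example 1 matches the first rate, and Theorem 3 shows that no IRDPG satisfying (N) matches the second. The weighted triangle count separates the two model classes at every exponent.

**Corollary 7.** *Suppose a sequence of IRDPG$(q_n)$ with bounded mean degree has the same local weak limit as a threshold hyperbolic random graph with degree exponent $\tau>2$. Then $q_n=\Omega(n)$.*

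**The role of negative eigenvalues.** These results are consistent with the formula of Sansford et al. (2023), in which the expected number of triangles is proportional to the sum of the cubed eigenvalues. Deleting the negative part of a kernel does increase that sum, but the resulting kernel may exceed one. A hub in many low-degree triangles needs a long positive part $x^+$, and the negative part is what keeps $[x,x]$ at most one.

**The manifold hypothesis.** Requiring a uniform distribution on a low-dimensional manifold does not change the optimal orders in Theorems 2 and 5. The examples attaining them have finite support, and so the following applies.

**Lemma 8.** *Take an IRDPG$(q)$ on $n$ nodes with finitely supported $F$, and any $\eta>0$. There is an IRDPG$(q)$ whose graph law is within $\eta$ of it in total variation, and whose positions are uniform, with respect to arc length, on a smooth simple curve.*

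**Goodness of fit.** For $q=0$, Lemmas 9 and 10 below give $\mathbb P(\max_vW_v\ge t)\le n4^t/t!$. This is a finite-sample test of the whole IRDPG class which requires no embedding. For instance, in a graph with at most $10^9$ nodes, one node lying in 3000 triangles whose other corners have degree at most 10 rejects the class at level $10^{-5}$.

## 4 DISCUSSION

Triangles among low-degree nodes call for many positive dimensions, and a manifold in Hilbert space supplies them. Triangles which tie hubs to low-degree nodes call for many negative dimensions, which no positive definite kernel supplies. A model meant to generate both should allow the two parts of its signature to grow with the graph.

We have not determined the constant in the exponent of the tail in Theorem 2. When $q=0$, our bounds place the largest possible tail between $t^{-(4+o(1))t}$ and $t^{-(1+o(1))t}$. Our results are also purely theoretical, and it would be useful to know which real networks the test above rejects.

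## References

Atkinson, C. and Mitchell, A. F. S. (1981). Rao's distance measure. *Sankhyā A*, 43.

Catanzaro, A., van der Hofstad, R., and Garlaschelli, D. (2026). Clustering without geometry in sparse networks with independent edges. arXiv:2603.13159.

Chanpuriya, S., Musco, C., Sotiropoulos, K., and Tsourakakis, C. (2020). Node embeddings and exact low-rank representations of complex networks. *NeurIPS*.

Chung, F. and Lu, L. (2002). The average distances in random graphs with given expected degrees. *PNAS*, 99.

Durak, N., Pinar, A., Kolda, T. G., and Seshadhri, C. (2012). Degree relations of triangles in real-world networks and graph models. *CIKM*.

Erdős, P. and Tetali, P. (1990). Representations of integers as the sum of $k$ terms. *Random Structures & Algorithms*, 1.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20.

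Fountoulakis, N., van der Hoorn, P., Müller, T., and Schepers, M. (2021). Clustering in a hyperbolic model of complex networks. *Electronic Journal of Probability*, 26. arXiv:2003.05525.

Jebara, T., Kondor, R., and Howard, A. (2004). Probability product kernels. *JMLR*, 5.

Kaas, R. and Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34.

Krioukov, D., Papadopoulos, F., Kitsak, M., Vahdat, A., and Boguñá, M. (2010). Hyperbolic geometry of complex networks. *Physical Review E*, 82.

Lei, J. (2021). Network representation using graph root distributions. *Annals of Statistics*, 49.

Levin, D. A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd edition. AMS.

Nash, J. (1954). $C^1$ isometric imbeddings. *Annals of Mathematics*, 60.

Papamichalis, M. and Ruane, R. (2026). Minimax synthesis of network mechanisms. arXiv:2606.15836.

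Ravasz, E. and Barabási, A.-L. (2003). Hierarchical organization in complex networks. *Physical Review E*, 67.

Rubin-Delanchy, P., Cape, J., Tang, M., and Priebe, C. E. (2022). A statistical interpretation of spectral embedding: the generalised random dot product graph. *JRSS B*, 84.

Sansford, H., Modell, A., Whiteley, N., and Rubin-Delanchy, P. (2023). Implications of sparsity and high triangle density for graph representation learning. *AISTATS*. arXiv:2210.15277.

Serrano, M. Á. and Boguñá, M. (2005). Tuning clustering in random networks with arbitrary degree distributions. *Physical Review E*, 72.

Seshadhri, C., Sharma, A., Stolman, A., and Goel, A. (2020). The impossibility of low-rank representations for triangle-rich complex networks. *PNAS*, 117.

Stegehuis, C., van der Hofstad, R., van Leeuwaarden, J. S. H., and Janssen, A. J. E. M. (2017). Clustering spectrum of scale-free networks. arXiv:1706.01727.

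van der Hofstad, R., van der Hoorn, P., and Maitra, N. (2023). Local limits of spatial inhomogeneous random graphs. *Advances in Applied Probability*, 55. arXiv:2107.08733.

## A APPENDIX

### A.1 Technical lemmas

We use three standard facts.

- **(F1)** A binomial variable whose mean is at least an integer $m$ is itself at least $m$ with probability at least $1/2$ (Kaas and Buhrman, 1980).
- **(F2)** If $Y\in[0,1]$ and $\mathbb EY\ge p$, then $\mathbb P(Y\ge p/2)\ge p/2$.
- **(F3)** Let $Y_1,\dots,Y_m\ge0$ be functions of independent random variables, each of which is an argument of at most two of the $Y_i$. Then $\mathbb E\prod_iY_i\le\prod_i(\mathbb EY_i^2)^{1/2}$ (Finner, 1992).

For a symmetric $n\times n$ matrix $P$ with entries in $[0,1]$, define
$$d_v=1+\sum_{j\ne v}P_{vj},\qquad\omega_v=\sum_{i,j}\frac{P_{vi}P_{ij}P_{jv}}{d_id_j},\qquad\ell_v=\frac{\max(\omega_v-1,0)}{d_v},$$
where the middle sum is over ordered pairs with $v,i,j$ distinct. Thus $\omega_v\le1+d_v\ell_v$. Let $N_{ij}=P_{ij}/\sqrt{d_id_j}$. This symmetric matrix is similar to the substochastic matrix $(P_{ij}/d_i)$, so its eigenvalues lie in $[-1,1]$.

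**Lemma 9.** *If $P$ has at most $q$ negative eigenvalues, then $\sum_v\ell_v\le q$.*

*Proof.* Let $(\lambda_r,u_r)$ be orthonormal eigenpairs of $N$. By Sylvester's law of inertia, at most $q$ of the $\lambda_r$ are negative. The entries of $N$ are nonnegative, so $\omega_v\le d_v(N^3)_{vv}$. Also $d_vN_{vv}=P_{vv}\le1$. Therefore
$$\frac{\omega_v-1}{d_v}\le(N^3-N)_{vv}=\sum_r(\lambda_r^3-\lambda_r)u_r(v)^2\le\sum_{r:\lambda_r<0}u_r(v)^2 .$$
The right side is nonnegative, and its sum over $v$ is at most $q$. ∎

In an IRDPG$(q)$, the matrix $P=([X_i,X_j])$ is a positive semidefinite matrix minus one of rank at most $q$. Lemma 9 and exchangeability give
$$\mathbb E\ell_1\le q/n.\tag{2}$$

The same holds when $P_{ij}=f(Z_i,Z_j)$ for $i\ne j$, where the $Z_i$ are independent and uniform on $[0,1]$, and the integral operator of $f$ has at most $q$ negative eigenvalues. To see this, let $f_m$ be the average of $f$ over dyadic squares of side $2^{-m}$. The matrix of these averages represents the quadratic form of $f$ on step functions. So it has at most $q$ negative eigenvalues, and hence so does $(f_m(Z_i,Z_j))$. Almost surely, the off-diagonal entries converge to $P_{ij}$, and the diagonal converges along a subsequence. Lemma 9 applies to the limit, and $\ell_v$ does not depend on its diagonal.

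**Lemma 10.** *Fix $P$, and join pairs independently with probabilities $P_{ij}$.*

1. *Conditional on two specified edges at $i$ being present, $\mathbb E D_i^{-2}\le\{5/(2d_i)\}^2$.*
2. *For every node $v$ and integer $t\ge1$, $\mathbb P(W_v\ge t)\le(4\omega_v)^t/t!$.*

*Proof.* For part 1, write $D_i=2+S$, where $S$ is a sum of independent Bernoulli variables with $\mathbb ES=\mu\ge d_i-3$. Then
$$\mathbb E(2+S)^{-2}\le\mathbb E\frac1{(S+1)(S+2)}=\int_0^1u\,\mathbb E(1-u)^S\,\mathrm du\le\int_0^1ue^{-\mu u}\,\mathrm du\le\mu^{-2}.$$
The left side is also at most $1/4$, and $\max(2,d_i-3)\ge2d_i/5$.

For part 2 we count disjoint families, as in Erdős and Tetali (1990). Give a pair $\{i,j\}$ not containing $v$ the weight $1/(D_iD_j)$ if it forms a triangle with $v$, and zero otherwise. Let $Z$ be the sum, over ordered $t$-tuples of mutually disjoint pairs, of the product of their weights.

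A node $i$ belongs to fewer than $D_i$ pairs of positive weight, each weighing at most $1/(2D_i)$. So the pairs meeting any $r$ given pairs have total weight at most $r$. On the event $W_v\ge t$, choosing the pairs one at a time gives
$$Z\ge W_v(W_v-1)\cdots(W_v-t+1)\ge t!.$$

Now fix a tuple and condition on its $3t$ distinct triangle edges being present. Each of its $2t$ nodes meets exactly two of these edges, and every remaining edge affects at most two degrees. By (F3) and part 1, the conditional mean of $\prod_i1/D_i$ over these nodes is at most $\prod_i5/(2d_i)$. Summing over tuples,
$$\mathbb EZ\le\left(\frac{25}4\cdot\frac{\omega_v}2\right)^t\le(4\omega_v)^t,$$
and Markov's inequality completes the proof. ∎

### A.2 Proof of Theorem 2

Condition on $P$ and apply Lemma 10. If $\omega_1\le2$, the conditional probability of $W_1\ge t$ is at most $8^t/t!$. Otherwise $\omega_1\le2d_1\ell_1$, and since $t!\ge(t/e)^t$, that probability is at most
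$$\min\{1,(4e\omega_1/t)^t\}\le(4e\omega_1/t)^{1/2}\le5\,(d_1\ell_1/t)^{1/2}.$$
The upper bound follows from the Cauchy–Schwarz inequality, $\mathbb Ed_1=1+\bar D$ and (2).

Both examples consist of mutually orthogonal blocks of atoms, with all unassigned mass at the origin. Within a block, $e_1,\dots,e_b$ denote orthonormal positive directions.

*First example.* Let $b=4t$ and $n\ge4b$. Take $g=\lfloor n/(2b+2)\rfloor$ blocks. Each has atoms $e_1,\dots,e_b$ and a hub atom $b^{-1/2}\sum_je_j$, all of mass $1/n$. Then $\bar D\le g(b+1+2\sqrt b)/n\le1$.

Node 1 is at a hub atom with probability $g/n\ge1/(4b+4)$. Given this, the probability that each $e_j$ in its block receives exactly two nodes, and its own atom receives no further node, is
$$\frac{(n-1)(n-2)\cdots(n-2b)}{2^bn^{2b}}\left(1-\frac{b+1}n\right)^{n-1-2b}\ge8^{-b}4^{-b-1}.$$
These $2b$ nodes are all joined to node 1 with probability $b^{-b}$. They then form a windmill, and $W_1=b/4=t$. The product of the three probabilities is at least $(c/t)^{4t}$.

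*Second example.* Let $b=800t$ and $a=\lfloor\sqrt{(n-1)/(q(b+1))}\rfloor$, so that $a\ge2$ if $c$ is small. Take $q$ blocks. Each has atoms $e_1,\dots,e_b$ and a hub atom with positive part $\sum_je_j$ and coordinate $\sqrt b$ in the block's own negative direction. Give every atom mass $a/(n-1)$; the total is at most one. A hub atom $x$ has $[x,x]=0$ and $[x,e_j]=1$, so $\bar D=3qba^2/(n-1)\le3$.

Suppose node 1 is at a hub atom. Let $H$ count the other nodes at that atom, and $B_j$ the nodes at $e_j$ in the same block. By (F1) and Markov's inequality, the event $\{B_j\ge a,\ H\le4a\}$ has probability at least $1/4$. On this event, the nodes at $e_j$ contribute
$$\binom{B_j}2\Big/(B_j+H)^2\ge\frac1{100}$$
to $W_1$. By (F2), with probability at least $1/8$ this happens for at least $b/8$ values of $j$, and then $W_1\ge t$. Hence $\mathbb P(W_1\ge t)\ge qa/(8n)\ge c\sqrt{q/(nt)}$. ∎

### A.3 Proof of Theorem 3

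For $k\le1$ the bound exceeds one, so assume $k>1$. Let $\nu=nF$ and $\Sigma x=\int\langle x,y\rangle\,y\,\mathrm d\nu(y)$. Expanding the squared norm shows that
$$\kappa(x)=\|\Sigma x\|^2/\delta(x)^2.\tag{3}$$
A point $y$ of the support with $\delta(y)=0$ is orthogonal to the whole support, so $y=0$. We can therefore write $\Sigma=\Sigma_{\rm lo}+\Sigma_{\rm hi}$, restricting the integral to $S=\{0<\delta<k\}$ and to $\{\delta\ge k\}$ respectively.

Positions have norm at most one, so (N) gives
$$\|\Sigma_{\rm hi}x\|\le Mk^{3-\tau}\le ML(k).$$
For $y\in S$, (N) also gives
$$\int_S\langle y,z\rangle\delta(z)\,\mathrm d\nu(z)\le\int_0^k\!\int_{\delta(z)\ge a}\langle y,z\rangle\,\mathrm d\nu(z)\,\mathrm da\le ML(k)\,\delta(y).$$
Define $U:L^2(S,\nu)\to\ell^2$ by $Ug=\int_Sg(y)\,y\,\mathrm d\nu(y)$. We apply Schur's test. Since $\langle y,z\rangle\ge0$ and $2g(y)g(z)\le g(y)^2\delta(z)/\delta(y)+g(z)^2\delta(y)/\delta(z)$,
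$$\|Ug\|^2\le\int_S\frac{g(y)^2}{\delta(y)}\int_S\langle y,z\rangle\delta(z)\,\mathrm d\nu(z)\,\mathrm d\nu(y)\le ML(k)\|g\|^2 .$$
As $\Sigma_{\rm lo}=UU^*$, we get $\|\Sigma_{\rm lo}x\|\le ML(k)$. Thus $\|\Sigma x\|\le2ML(k)$, and (3) gives the claim. ∎

### A.4 Proof of Lemma 4

Write $f$ for the kernel (1), and put $\rho^2=w^4+w'^4\le2n^2$. The interval $[0,n]$ contains an interval of length $\rho/3$ with endpoint $s$. So $\int_0^ne^{-m(s-s')^2/\rho^2}\mathrm ds'\asymp\rho$ for $m=1,2$, and consequently
$$\int_0^nf\,\mathrm ds'\asymp ww',\qquad\int_0^nf^2\,\mathrm ds'\asymp\frac{w^2w'^2}{\rho}\asymp\min(w,w')^2 .$$
The density of $w'$ is of order $w'^{-\tau}$ on $[1,\sqrt n]$. The first estimate therefore gives $\delta(x)\asymp w$ and $\bar D\lesssim1$. It also bounds the left side of (N) by a constant times $w\int_{a/C}^\infty u^{1-\tau}\mathrm du\lesssim wa^{2-\tau}$, for some $C=C(\tau)$. This proves (N).

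Since $\|x\|=1$, the second estimate gives
$$\|\Sigma x\|\ge\langle x,\Sigma x\rangle\asymp\mathbb E\min(w,w')^2\gtrsim\max\left\{1,\int_1^wu^{2-\tau}\mathrm du\right\}\ge\frac{L(w)}2,$$
where the expectation is over $w'$. The function $L$ is increasing and concave with $L(0)=0$, so $L(w)\asymp L(\delta(x))$. Now (3) and Theorem 3 give the order of $\kappa(x)$. The expected number of triangles is $\binom n3n^{-2}\int\|\Sigma x\|^2\mathrm dF(x)\gtrsim n$.

Finally, $\phi$ is smooth and injective on a compact set. With $\sigma=w^2/2$, a second-order expansion of (1) shows that it induces the metric $(\mathrm ds^2+2\,\mathrm d\sigma^2)/(4\sigma^2)$. This is a multiple of the Fisher metric of the normal family, a hyperbolic half-plane metric (Atkinson and Mitchell, 1981). Its area element is proportional to $\sigma^{-2}\mathrm ds\,\mathrm d\sigma$, and hence to $w^{-3}\mathrm ds\,\mathrm dw$. ∎

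### A.5 Proof of Theorem 5: upper bound

Put $\theta=1/k+q/n_k$. For any $a\ge1$, split the triangles at node 1 according to whether both other corners have degree below $a$. This gives
$$T_1\le a^2W_1+\sum_{j\sim1}D_j\mathbf 1\{D_j\ge a\},\tag{4}$$
and the first term can be omitted when $a=1$. Integrating (A2) over the degree of the neighbour, and using $\tau>3$,
$$\mathbb E\Big[\mathbf 1\{D_1\ge k\}D_1^{-2}\sum_{j\sim1}D_j\mathbf 1\{D_j\ge a\}\Big]\lesssim k^{-\tau}a^{3-\tau}.\tag{5}$$

For the first term of (4), condition on $P$ and on the presence of the triangle $\{1,i,j\}$. The degrees $D_1,D_i,D_j$ are then independent. By Lemma 10, the mean of $1/(D_iD_j)$ is at most $25/(4d_id_j)$, and the mean of $\mathbf 1\{D_1\ge k\}D_1^{-2}$ is at most
$$\min\left\{\frac{\mathbb P(D_1\ge k-2\mid P)}{k^2},\ \frac5{2kd_1}\right\}.$$
Sum over $\{i,j\}$ and use $\omega_1\le1+d_1\ell_1$. Pairing the two summands with the two entries of the minimum,
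$$\mathbb E\left[\mathbf 1\{D_1\ge k\}D_1^{-2}W_1\mid P\right]\le\frac{4\,\mathbb P(D_1\ge k-2\mid P)}{k^2}+\frac{10\,\ell_1}k .$$
By (A2) and (2), the expectation of this is $\lesssim k^{-1-\tau}+q/(nk)=k^{-\tau}\theta$.

We have $\binom{D_1}2\ge D_1^2/3$ when $D_1\ge3$. Combining the last estimate with (4), (5) and (A1) yields
$$\bar c(k)\lesssim k^{-1}\left(a^2\theta+a^{3-\tau}\right).$$
If $\theta<1$, take $a=\theta^{-1/(\tau-1)}$. Otherwise take $a=1$ and omit the first term. ∎

### A.6 Proof of Theorem 5: lower bound

*Construction.* The distribution $F$ has finitely many atoms. Each atom $x$ has a nominal degree $m(x)\in[1,K]$ and a weight $w(x)\in\{0,2m(x)\}$. Its coordinate in a common positive direction $e_0$ is $w(x)/\sqrt n$.

Half of the mass goes to *background* atoms $(2m/\sqrt n)e_0$, with nominal degrees $m=1,\dots,\lfloor K\rfloor$. Those with $m\ge j$ have total mass $j^{1-\tau}/2$.

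Let $\varepsilon=1/20$. A *family* with parameters $(r,g,a,b,h)$ consists of $g$ blocks. Each block uses its own orthonormal positive directions $e_1,\dots,e_b$, and contains:

- $b$ *group* atoms $e_j/\sqrt2$, each of nominal degree $a$ and mass $\varepsilon a/n$;
- one *hub* atom of nominal degree $r$ and mass $\varepsilon h/n$, with positive part $(2r/\sqrt n)e_0+\sum_je_j/\sqrt2$.

For each $r\in\{K,K/2,K/4,\dots\}$ with $r\ge1$, we include a *positive family*, with no negative coordinates and with
$$g=\lceil n/r^2\rceil,\qquad a=r^{1/(\tau-1)},\qquad b=1,\qquad h=r^{3-\tau}.$$
If $q\ge n_k/k$, we also include one *negative family*, with
$$r=k,\qquad g=\min(q,\lfloor n_k\rfloor),\qquad a=h=(n_k/g)^{1/(\tau-1)},\qquad b=\lfloor k/a\rfloor .$$
Each of its $g\le q$ hub atoms has coordinate $\sqrt{b/2}$ in its own negative direction. Here $1\le n_k/g\le k$, so $1\le a\le k$ and $b\ge k/(2a)$. Also $g/n_k\asymp\min(1,\theta)$, with $\theta$ as in Appendix A.5.

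Every family satisfies
$$h\le a,\qquad ab\le r,\qquad gh/n\le2r^{1-\tau}.\tag{6}$$
The positive families have total mass at most $\sum_r4\varepsilon/r\le8\varepsilon$, and the negative family at most $2\varepsilon$. Together this is at most $1/2$. The remaining mass goes to the origin, with nominal degree one.

The value $[x,y]$ equals $w(x)w(y)/n$, plus $1/2$ in three cases:

- $x=y$ is a group atom;
- $x,y$ are a hub atom and a group atom of the same block;
- $x=y$ is a hub atom of a positive family.

Since $\tau>3$, we have $4K^2/n\le1/2$ for large $n$, so $F$ defines an IRDPG$(q)$.

*Condition (A1).* Let $\delta(x)=n\int[x,y]\,\mathrm dF(y)$. The background gives $\int w\,\mathrm dF\ge1$. With (6), we obtain
$$\int_{m\ge u}w\,\mathrm dF\lesssim u^{2-\tau}\quad(u>0),\qquad w(x)\le\delta(x)\lesssim m(x).\tag{7}$$
Given $X_1=x$, the degree $D_1$ is binomial with mean $(1-1/n)\delta(x)$. Applying (F1) to the background atoms gives $\mathbb P(D_1\ge j)\ge j^{1-\tau}/4$ for all integers $1\le j\le K$.

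*Condition (A2).* Let $\mathrm d\mu(x,y)=n[x,y]\,\mathrm dF(x)\,\mathrm dF(y)$. We claim that
$$\mu\{m(x)\ge u,\ m(y)\ge v\}\lesssim(uv)^{2-\tau}\qquad(u,v>0).\tag{8}$$
For the term $w(x)w(y)/n$, this follows from (7). In the three cases listed above, a family contributes mass at most $ga^2b/n$, $ghab/n$ and $gh^2/n$ respectively.

In a positive family, $g/n\le2/r^2$, $a/r=a^{2-\tau}$ and $h/r=r^{2-\tau}$. The three masses are therefore at most $2(a^2)^{2-\tau}$, $2(ra)^{2-\tau}$ and $2(r^2)^{2-\tau}$. In the negative family the third case is absent, and the other two masses are at most $gak/n=(ka)^{2-\tau}\le(a^2)^{2-\tau}$. So each case contributes at most $2\{m(x)m(y)\}^{2-\tau}$ per family. In each case, the products $m(x)m(y)$ form a geometric progression over the positive families. Summing over those which are at least $uv$ proves (8).

Now condition on $X_1=x$, $X_2=y$ and $1\sim2$. Then $D_1-1$ is binomial with mean $\lesssim m(x)$, so $\mathbb ED_1^{2\tau}\lesssim m(x)^{2\tau}$, and similarly for $D_2$. By the Cauchy–Schwarz and Markov inequalities, the conditional probability of $\{D_1\ge u,\ D_2\ge v\}$ is
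$$\lesssim\min\{1,m(x)/u\}^\tau\min\{1,m(y)/v\}^\tau=\mathbb P\{m(x)\ge\xi u,\ m(y)\ge\xi'v\},$$
where $\xi,\xi'$ are independent with distribution function $z^\tau$ on $[0,1]$. Integrate against $\mu$ and apply (8). Since $\mathbb E\xi^{2-\tau}=\tau/2$, the result is $\lesssim(uv)^{2-\tau}$. This proves (A2), with a constant depending only on $\tau$.

*Clustering.* Take a family with $k\le r\le2k$. Consider the event that node 1 is at one of its hub atoms, nodes 2 and 3 are at a common group atom of that block, and the three nodes form a triangle. Its probability is at least $\varepsilon^3ghba^2/(8n^3)$.

Given this event, (7) shows that $D_1-2$ is binomial with mean between $k$ and $Ck$, where $C=C(\tau)$. By (F1) and Markov's inequality, it lies in $[k,4Ck]$ with probability at least $1/4$. Sum over the $\binom{n-1}2$ choices of the two other nodes and divide by $\mathbb P(D_1\ge k)\lesssim k^{1-\tau}$. This gives
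$$\bar c(k)\gtrsim\frac{gh}{n_k}\cdot\frac{ba^2}{k^2}.$$

There is always a positive family with $k\le r\le2k$. It has $gh\asymp n_k$, so
$$\bar c(k)\gtrsim k^{-2+2/(\tau-1)}=k^{-1}(1/k)^{(\tau-3)/(\tau-1)}.$$
This suffices when $q<n_k/k$, and in that case the model does not depend on $k$. When $q\ge n_k/k$, the negative family has $gh/n_k=a^{2-\tau}$ and $ba^2\ge ka/2$, so
$$\bar c(k)\gtrsim k^{-1}a^{3-\tau}\asymp k^{-1}\min(1,\theta)^{(\tau-3)/(\tau-1)}.\qquad∎$$

### A.7 Proof of Lemma 6

Put $z_i=P_{vi}/d_i$ for all $i$, and $h=\sum_iz_iP_{vi}=\sum_id_iz_i^2$. Since $\|N\|\le1$, we have $\omega_v\le z^\top Pz\le h$. Moreover, $P_{vi}\le\langle X_v,X_i\rangle$ whenever $z_i>0$, and $\langle X_i,X_j\rangle\le R^2P_{ij}$ for all $i,j$. Therefore
$$h\le\Big\langle X_v,\sum_iz_iX_i\Big\rangle\le R\,(R^2z^\top Pz)^{1/2}\le R^2\sqrt h .$$
So $\omega_v\le h\le R^4$, and Lemma 10 gives the tail bound.

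If $b=R^4$ is an integer, place two nodes at each of $Re_1,\dots,Re_b$ and one at $R^{-1}\sum_je_j$. All these vectors have norm $R$, and the graph is a windmill with $b$ blades. ∎

### A.8 Proof of Corollary 7

The local limit has the following description (van der Hofstad et al., 2023, Corollary 2.9; Fountoulakis et al., 2021, Section 2.1). Take a stationary Poisson process on $\mathbb R$ and add a root $o$ at zero. Give the points independent weights with $\mathbb P(w\ge a)=a^{1-\tau}$ for $a\ge1$. Join $(s,w)$ to $(s',w')$ when $|s-s'|\le ww'$. All degrees are finite, because $\tau>2$.

Call an interval $[j,j+1)$ *good* if it contains two Poisson points whose degrees, ignoring the root, are at most $B$. For a large enough constant $B$, this has probability $p>0$. The probability does not depend on $j$, and the event is independent of the root's weight $w_o$.

Let $m=\lfloor w_o\rfloor$. Two points in one unit interval are adjacent, and every point of $[0,m)$ is adjacent to the root. By (F2), given $w_o$, with probability at least $p/2$ there are at least $pm/2$ good intervals in $[0,m)$. In that case $W_o\ge pm/\{2(B+1)^2\}$. Hence there is $c'>0$ such that $\mathbb P(W_o\ge t)\ge c't^{1-\tau}$ for all $t\ge1$.

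Fix an integer $t$ with $8^t/t!\le c't^{1-\tau}/2$. The weighted triangle count is determined by the ball of radius two, so $\mathbb P(W_1\ge t)\to\mathbb P(W_o\ge t)$. Theorem 2 then gives
$$\liminf_{n\to\infty}\ 5\sqrt{\frac{(1+\bar D)q_n}{nt}}\ge\frac{c't^{1-\tau}}2 .$$
Since $\bar D$ is bounded, $\liminf_n q_n/n>0$. ∎

### A.9 Proof of Lemma 8

Fix $0<\varepsilon<1/3$. Choose a smooth path $y:[0,1]\to\operatorname{conv}(\operatorname{supp}F)$ which rests at each atom $x$ on an interval of length $(1-\varepsilon)F\{x\}$. By bilinearity, $[y(z),y(z')]\in[0,1]$ for all $z,z'$.

We make the speed constant by adding a spiral, as in Nash (1954). Using four new positive coordinates, set
$$\gamma(z)=\Big(\sqrt{1-3\varepsilon}\;y(z),\ \sqrt\varepsilon\,\big(z,\,1,\,\cos\vartheta(z),\,\sin\vartheta(z)\big)\Big).$$
This curve is injective. Its squared speed is $(1-3\varepsilon)\|\dot y\|^2+\varepsilon+\varepsilon\dot\vartheta^2$, and a smooth choice of $\vartheta$ makes it equal to any sufficiently large constant. A uniform $z$ then gives the uniform distribution on the curve. Furthermore,
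$$[\gamma(z),\gamma(z')]=(1-3\varepsilon)[y(z),y(z')]+\varepsilon\big\{zz'+1+\cos(\vartheta(z)-\vartheta(z'))\big\}$$
lies in $[0,1]$, and is within $3\varepsilon$ of $[y(z),y(z')]$. Coupling first the positions and then the edges bounds the total variation distance by $n\varepsilon+3n^2\varepsilon$, which is below $\eta$ for small $\varepsilon$. ∎
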